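# A Time-Varying Regret Bound Without Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardou and Thiran (2025a) bound the regret of GPUCB on a time-varying objective when the dataset is capped and the delay between queries depends on its size. Their proof controls the posterior variance on a sliding window through the spectrum of a Gram matrix. We show that the window need not be analyzed at all. Once the dataset is full, a union bound on the range of the prior already beats the required estimate. The result is a short, elementary proof of their theorem with the same constants. It also gives a smaller bound, valid however the later queries are chosen.

## 1 Introduction

In Time-Varying Bayesian Optimization (TVBO), an algorithm tracks the maximizer of a drifting black-box function using a Gaussian Process (GP) model. Inference slows down as data accumulate, so the delay between two queries is a function $R(n)$ of the dataset size $n$. The main theorem of Bardou and Thiran (2025a, Theorem 3.6) bounds the regret of GPUCB restricted to its $n$ latest observations, in terms of $R(n)$ and the temporal kernel.

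Their proof extends the usual GPUCB argument to all iterations, and then estimates the posterior variance on the window. The estimate requires locating the retained observations in time, diagonalizing their Gram matrix, applying Gershgorin's theorem and bounding a quadratic form. We remove all four steps. Our contributions are:

- a proof of the theorem from the scalar Gaussian tail bound and elementary inequalities, which uses no posterior after iteration $n$ (Appendix A);
- a stronger bound, which holds for every removal policy and for arbitrary queries after iteration $n$ (Section 3.2).

## 2 Background

### 2.1 Time-Varying Bayesian Optimization

At iteration $m$, the algorithm picks $x_m\in\mathcal S=[0,1]^d$ and observes $f(x_m,t_m)$ with independent $\mathcal N(0,\sigma_0^2)$ noise. Its instantaneous and cumulative regrets are
$$
r_m=\max_{x\in\mathcal S}f(x,t_m)-f(x_m,t_m),\qquad R_T=\sum_{m=1}^T r_m .
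$$
If each query is a function of the earlier observations, then $f(\cdot,t_m)$ is a GP conditionally on *all* $m-1$ past observations. We write $\mu_m$ and $\sigma_m$ for its mean and standard deviation. As long as it has discarded nothing, GPUCB selects a maximizer $x_m$ of $\mu_m+\sqrt{\beta_m}\,\sigma_m$, with ties broken by a fixed rule. The information gain of the first $n$ queries is
$$
\gamma_n=\frac12\sum_{m=1}^n\log\big(1+\sigma_0^{-2}\sigma_m^2(x_m)\big).
$$
For a prior of unit variance we have $\sigma_m\le1$, so $\gamma_n\in\mathcal O(n)$.

### 2.2 Existing Analyses

The treatment of GPUCB by discretization and information gain is due to Srinivas et al. (2012). It was extended to contexts by Krause and Ong (2011), to Markov drift by Bogunovic et al. (2016), and to unequal evaluation times by Imamura et al. (2020). Bardou and Thiran (2025b) use it for other temporal kernels, without removal of data. Our handling of the first $n$ iterations is a condensed form of this argument.

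It is also known that regret is at most the range $\max f(\cdot,t)-\min f(\cdot,t)$. In the Markov model, Mandl and Kekkonen (2026) use the range as a policy-independent baseline, and to cover rounds in which a confidence bound fails. What we add is that the range suffices for every iteration after the $n$-th, within the exact constants of Bardou and Thiran (2025a). We keep one sum–integral comparison from their proof, which is the only earlier proof of the theorem that we know.

## 3 Main Results

### 3.1 Assumptions and Problem Setting

The setting is that of Bardou and Thiran (2025a). The response time $R$ is positive and nondecreasing. The dataset grows to size $n\ge1$ and then stays at that size. The query times $t_m$ are partial sums of the corresponding response times, so they are deterministic.

**Assumption 3.1 (Prior).** The objective is a centered GP with covariance $k_S(x,x')\,k_T(|t-t'|)$, where $k_S$ and $k_T$ are stationary, isotropic correlation functions. Moreover, $\kappa:=\min_{x,x'\in\mathcal S}k_S(x,x')>0$.

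**Assumption 3.2 (Temporal Decay).** There is a nonincreasing function $g_T\ge|k_T|$ such that
$$
G:=\sup_{m\ge1}\frac1{R(m)}\int_0^{mR(m)}g_T(s)\,ds<\infty .
$$

**Assumption 3.3 (Spatial Smoothness).** For $g\sim\mathcal{GP}(0,k_S)$, all $L>0$ and all $i\le d$,
$$
\mathbb P\Big[\sup_{x\in\mathcal S}|\partial_i g(x)|>L\Big]\le a\,e^{-(L/b)^2}.
$$

We may suppose $a\ge1$. Otherwise, letting $L\to0$ shows that $g$ is constant, and the regret is zero.

Fix $\delta\in(0,1)$ and set
$$
\eta_m=\frac{6\delta}{\pi^2m^2},\qquad L_m=b\sqrt{\log\frac{2da}{\eta_m}},\qquad \tau_m=\lceil d\,m^2L_m\rceil .
$$
We allow any nondecreasing exploration schedule such that
$$
\tau_m^d\,e^{-\beta_m/2}\le\eta_m. \tag{1}
$$
This includes the schedule chosen in the original proof, $\beta_m=2\log\big(\tau_m^d\pi^2m^2/(3\delta)\big)\in\mathcal O(\log m)$.

**Remark 3.4.** The printed text of Bardou and Thiran (2025a) differs from what their proof uses in three details. The smoothness assumption lacks the supremum, which their discretization needs and which appears in Bardou and Thiran (2025b). The grid size is not rounded. Finally, the displayed expansion of $\beta_m$ does not equal the schedule above. We follow their proof in the main text, and show in Appendix B that the theorem also holds as printed. Appendix A does not depend on Appendix B.

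### 3.2 Regret Analysis Without Eigenvalues

The constants of the original theorem are
$$
C_1=\frac{8}{\log(1+\sigma_0^{-2})},\qquad C_2=\frac{\kappa^2}{1+2G+\sigma_0^2},\qquad \|u_n\|_2^2=\sum_{i=1}^n k_T^2(iR(n)).
$$

**Theorem 3.5.** *Under Assumptions 3.1–3.3, consider an algorithm that runs GPUCB on all past observations during its first $n$ iterations, with a schedule satisfying (1). Its later queries may be arbitrary. With probability at least $1-\delta$, for all $T\ge n$,*
$$
R_T\le\sqrt{T\beta_T\big(C_1\gamma_n+4(T-n)(1-\kappa)\big)}+\frac{\pi^2}{6}, \tag{2}
$$
*and consequently*
$$
R_T\le\sqrt{TC_1\beta_T\Big(\gamma_n+\frac{1}{2\sigma_0^2}(T-n)\big(1-C_2\|u_n\|_2^2\big)\Big)}+\frac{\pi^2}{6}. \tag{3}
$$

For GPUCB with a first-in, first-out window of size $n$, inequality (3) is the theorem of Bardou and Thiran (2025a). If $T<n$, the cap has not been reached and the statement applies with $n$ replaced by $T$.

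The proof is in Appendix A. Its idea is to compare two variances. Any difference $f(x,t)-f(x',t)$ has prior variance at most $2(1-\kappa)$, so even the worst query contributes only the factor $1-\kappa$ in (2). On the other hand, the variance reduction $C_2\|u_n\|_2^2$ credited to the window in (3) never exceeds $\kappa^2/2$.

**Two difficulties that disappear.** The original variance estimate is derived for iterations $m>2n$, where the window is evenly spaced, but it is applied to all $m>n$. The original proof also treats $f$ as Gaussian conditionally on the window alone. This needs justification, because the retained locations depend on discarded observations. Neither issue arises here, since we condition only on complete histories.

**Interpretation.** The coefficient of $T-n$ in (2) involves neither $k_T$ nor $R$. Hence (3) holds even for an algorithm that queries a *minimizer* of $f(\cdot,t_m)$ at every iteration after the $n$-th. Choosing $n$ to maximize $\|u_n\|_2^2$ may well be useful, but the case for it must come from the posterior variance estimate or from experiments, rather than from (3) alone.

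## 4 Conclusion

The regret bound of Bardou and Thiran (2025a) follows from the classical GPUCB argument while the dataset fills, and from the range of the prior afterwards. A natural next question is whether a sliding window admits a guarantee that depends on $R(n)$ and improves on (2).

## Appendix A. Upper Regret Bound Without Eigenvalues

We use the tail bound $\mathbb P[X>\mathbb EX+u\operatorname{sd}(X)]\le\frac12e^{-u^2/2}$ for a Gaussian variable $X$ and $u\ge0$. Set
$$
v_m=\sigma_m(x_m)\quad\text{for }m\le n,\qquad v_m=\sqrt{1-\kappa}\quad\text{for }m>n .
$$

**Lemma A.1.** *For each $m$, with probability at least $1-\eta_m$, we have $r_m\le2\sqrt{\beta_m}\,v_m+m^{-2}$.*

*Proof.* Let $g=f(\cdot,t_m)$, which has law $\mathcal{GP}(0,k_S)$. Cut $\mathcal S$ into $\tau_m^d$ equal cubes and let $Z$ be the set of their centers. Outside an event of probability $da\,e^{-(L_m/b)^2}=\eta_m/2$, all partial derivatives of $g$ are bounded by $L_m$ in absolute value. Moving a point to the center of its cube then changes $g$ by at most $dL_m/(2\tau_m)\le1/(2m^2)$, so
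$$
r_m\le m^{-2}+\begin{cases}\max_{z\in Z}\big(g(z)-g(x_m)\big), & m\le n,\\[1mm] \max_{z,z'\in Z}\big(g(z)-g(z')\big), & m>n.\end{cases}
$$
It remains to show that the maximum exceeds $2\sqrt{\beta_m}\,v_m$ with probability at most $\eta_m/2$.

*Case $m\le n$.* Given the past, $g(z)-g(x_m)$ is Gaussian. By the GPUCB rule and the triangle inequality in $L^2$, its mean and standard deviation satisfy
$$
\text{mean}\le\sqrt{\beta_m}\,\big(v_m-\sigma_m(z)\big),\qquad \operatorname{sd}\le v_m+\sigma_m(z). \tag{4}
$$
It therefore exceeds $2\sqrt{\beta_m}\,v_m$ with probability at most $\frac12e^{-\beta_m/2}$. By (1), the sum over $z$ is at most $\eta_m/2$.

*Case $m>n$.* Under the prior, $g(z)-g(z')$ is a centered Gaussian with variance $2-2k_S(z,z')\le2v_m^2$. It therefore exceeds $2\sqrt{\beta_m}\,v_m$ with probability at most $\frac12e^{-\beta_m}$. By (1), the sum over the $\tau_m^{2d}$ pairs is at most $\eta_m^2/2\le\eta_m/2$. ∎

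*Proof of Theorem 3.5.* Since $\sum_m\eta_m=\delta$, Lemma A.1 and the Cauchy–Schwarz inequality give, with probability at least $1-\delta$ and for all $T$,
$$
R_T\le2\sqrt{\beta_T}\sum_{m=1}^Tv_m+\frac{\pi^2}6\le\sqrt{T\beta_T\sum_{m=1}^T4v_m^2}+\frac{\pi^2}{6}. \tag{5}
$$
By concavity, $v^2\log(1+\sigma_0^{-2})\le\log(1+\sigma_0^{-2}v^2)$ for $v\in[0,1]$. Hence $\sum_{m\le n}4v_m^2\le C_1\gamma_n$, which proves (2).

Next, $k_T^2\le|k_T|\le g_T$ and $g_T$ is nonincreasing, so
$$
\|u_n\|_2^2\le\sum_{i=1}^ng_T(iR(n))\le\frac1{R(n)}\int_0^{nR(n)}g_T(s)\,ds\le G .
$$
Thus $C_2\|u_n\|_2^2\le\kappa^2/2\le\kappa$. Also, $\log(1+\sigma_0^{-2})\le\sigma_0^{-2}$ gives $4\le C_1/(2\sigma_0^2)$. Therefore
$$
4(1-\kappa)\le\frac{C_1}{2\sigma_0^2}\big(1-C_2\|u_n\|_2^2\big),
$$
and (3) follows from (2). ∎

## Appendix B. The Statement as Printed

This appendix treats the discrepancies of Remark 3.4, which the original proof does not cover. We now replace Assumption 3.3 by its pointwise form: $\mathbb P[|\partial_ig(x)|>L]\le ae^{-(L/b)^2}$ for each $x$. Only the first inequality of (5) needs to be re-established.

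We use three classical facts, in which $\xi$ is a standard Gaussian vector.

- **Comparison** (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3). If centered Gaussian vectors $U,V$ satisfy $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_i U_i\le\mathbb E\max_i V_i$.
- **Median** (Kwapień, 1994). If $\varphi$ is convex and $\varphi(\xi)$ is integrable, then $\mathbb P[\varphi(\xi)\le\mathbb E\varphi(\xi)]\ge\frac12$.
- **Isoperimetry** (Borell, 1975; Sudakov and Tsirel'son, 1974). If $A$ is closed and $\mathbb P[\xi\in A]\ge\frac12$, then $\mathbb P[\operatorname{dist}(\xi,A)>u]\le\frac12e^{-u^2/2}$ for $u\ge0$.

### B.1 Pointwise Smoothness and Unrounded Grids

**Lemma B.1.** *Let $h$ be a continuous centered Gaussian process on a compact box, with $\mathbb E\max h\le\varepsilon$, and let $u\ge0$. With probability at least $1-\frac12e^{-u^2/2}$, we have $h(q)\le\varepsilon+u\operatorname{sd}(h(q))$ for all $q$.*

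*Proof.* On a finite set of indices, write $h(q)=\langle c_q,\xi\rangle$. The set $A=\{y:\max_q\langle c_q,y\rangle\le\varepsilon\}$ has Gaussian measure at least $\frac12$ by the median bound. If $\operatorname{dist}(\xi,A)\le u$, then $h(q)\le\varepsilon+u\|c_q\|_2$ for all these $q$. Apply isoperimetry, let the finite sets increase to a dense set, and use continuity. ∎

**Lemma B.2.** *Let $M\ge1$ be an integer with $p:=M^de^{-\beta_m/2}\le1$, and let $\varepsilon=bd/(2\sqrt\pi M)$. With probability at least $1-p/2$,*
$$
r_m\le\begin{cases}\sqrt{2\beta_1}+\varepsilon,& m=1,\\ 2\sqrt{\beta_m}\,v_m+2\varepsilon,& m\ge2.\end{cases}
$$
*Moreover, $\mathbb E\,r_1\le bd/(2\sqrt\pi)$.*

*Proof.* Let $g=f(\cdot,t_m)$. Its difference quotients are Gaussian, so they converge to $\partial_ig(x)$ in $L^2$ as well. The limit has law $\mathcal N(0,s^2)$, and letting $L\to\infty$ in the tail assumption gives $s^2\le b^2/2$.

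By isotropy, $\|g(x)-g(x')\|_{L^2}=\rho(\|x-x'\|_2)$ for a function $\rho$ with $\rho(r)/r\to s$ as $r\to0$. Cutting a segment into $j$ equal parts gives $\rho(r)\le j\rho(r/j)\to sr$. Hence
$$
\mathbb E\big(g(x)-g(x')\big)^2\le\tfrac12b^2\|x-x'\|_2^2. \tag{6}
$$
In particular $g$ has a continuous version, which is the one we use. Gaussian conditioning only decreases variances, so the centered posterior also satisfies (6).

Cut $\mathcal S$ into $M^d$ equal cubes. On a cube with center $c$, the process $\frac b{\sqrt2}\langle\xi,x-c\rangle$ has expected maximum $\frac b{\sqrt2}\cdot\frac d{2M}\sqrt{2/\pi}=\varepsilon$. By comparison, any continuous centered GP satisfying (6) has expected maximum at most $\varepsilon$ on that cube.

For $m\le n$, condition on the past and let $h(x)$ be $g(x)-g(x_m)$ minus its mean. Apply Lemma B.1 on each cube with $u=\sqrt{\beta_m}$. Since (4) holds at every point of $\mathcal S$, we get $r_m\le2\sqrt{\beta_m}\,v_m+\varepsilon$ outside an event of probability $p/2$.

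For $m=1$, the mean is zero and $\operatorname{sd}(h(x))\le\sqrt2$, which gives the sharper bound. Taking a single cube gives the bound on $\mathbb E\,r_1=\mathbb E\max h$.

For $m>n$, the process $g(x)-g(x')$ has expected maximum at most $2\varepsilon$ on each product of two cubes, and standard deviation at most $\sqrt2\,v_m$. Apply Lemma B.1 on each product with $u=\sqrt{2\beta_m}$. The total failure probability is at most $p^2/2\le p/2$. ∎

Write $\ell_m=L_m/b$, so that $\ell_1\ge1$ and $\ell_m\ge\sqrt2$ for $m\ge2$. Suppose that (1) holds with any *real* $\tau_m\ge\max(1,dm^2L_m)$. Taking $M=\lfloor\tau_m\rfloor\ge\tau_m/2$ gives $p\le\eta_m$ and $\varepsilon\le1/(\sqrt\pi\,\ell_mm^2)$. Since $v_1=1$, Lemma B.2 then implies the conclusion of Lemma A.1. Theorem 3.5 therefore holds under pointwise smoothness, with or without rounding.

### B.2 The Expanded Schedule

The displayed formula of Bardou and Thiran (2025a) is
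$$
\beta_m=2d\log w_m+4\log(\pi m),\qquad w_m=\frac{dm^2L_m}{6\delta}.
$$
As is implicit there, we suppose that the grids are nonempty ($dL_1\ge1$) and that the acquisition function is defined ($\beta_1\ge0$). If $d=1$ or $\delta\le1/6$, this schedule satisfies (1) with $\tau_m=dm^2L_m$, and Section B.1 applies.

Suppose now that $d\ge2$ and $\delta>1/6$. Then $\ell_1\ge1.37$, $\ell_m\ge1.8$ for $m\ge2$, and $\beta_2-\beta_1\ge12\log2>8$. Also, $\beta_1\ge0$ gives $w_1\ge1/\pi$, so $w_m\ge m^2w_1>1$ for $m\ge2$.

Whenever $w_m\ge1$, we apply Lemma B.2 with $M=\lfloor w_m\rfloor$, which gives $p\le(\pi m)^{-2}$ and $\varepsilon\le6/(\sqrt\pi\,\ell_mm^2)$. Over $m\ge2$, the errors $2\varepsilon$ sum to less than $2.5$, and the failure probabilities sum to less than $1/30<\delta/5$. To obtain (5), it thus suffices to show that, outside an event of probability $4\delta/5$,
$$
r_1\le2\sqrt{\beta_1}+\frac{\pi^2}6\qquad\text{and}\qquad r_1+2.5\le2\sqrt{\beta_2}+\frac{\pi^2}6. \tag{7}
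$$

If $w_1<1$, then $\mathbb E\,r_1\le3\delta/(\sqrt\pi\,\ell_1)\le1.24\,\delta$. By Markov's inequality, $r_1\le\pi^2/6$ outside an event of probability $4\delta/5$. Since $\beta_2>8$, (7) follows.

If $w_1\ge1$, then $r_1\le\sqrt{2\beta_1}+2.5$ outside an event of probability $1/(2\pi^2)<4\delta/5$. Here $\beta_1\ge4\log\pi>4$, so $2\sqrt{\beta_1}\ge\sqrt{2\beta_1}+1$. Moreover, $2\sqrt{\beta_2}\ge2\sqrt{\beta_1+8}\ge\sqrt{2\beta_1}+4$. Since $\pi^2/6>1.5$, (7) follows again.

Hence (2) and (3) hold for the expanded schedule at every $\delta\in(0,1)$. ∎
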